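\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Limits of ISS Disturbance Attenuation for Randomly Switched
Linear Systems with Quadratic Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the conditions of Chatterjee and Liberzon for input-to-state
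stability (ISS) under random switching can be relaxed for linear subsystems
whose quadratic ISS-Lyapunov functions have decay rate $\lambda$ and mutual
ratio at most $\mu$. For switching at Poisson rate $\nu$ their condition is
$\mu<1+\lambda/\nu$. For reversible Markov switching at rates at most $\nu$, we
prove that these data guarantee ISS in mean square if and only if
$(\mu+\mu^{-1})/2\le 1+\lambda/\nu$. In the same setting, the original
condition is necessary and sufficient for the worst-case ISS gain to be bounded
independently of the state dimension $n$. At the original threshold this gain
is of order $\ln n/\ln\ln n$. Strictly between the two thresholds it grows like
$n^\theta$, up to a factor $\ln n$, and we determine $\theta$ exactly. We also
give conditions for semi-Markov signals with independent modes and for
nonreversible chains.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), introduced in~\cite{sontag}, bounds the state
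of a system by a decaying function of the initial condition plus a gain applied
to the disturbance. For switched systems it is usually verified with one
Lyapunov function per subsystem. If each function decays at rate $\lambda$ and
any two differ by a factor at most $\mu$, then ISS persists under deterministic
switching whose average rate is below $\lambda/\ln\mu$~\cite{hm,vcl}.

Chatterjee and Liberzon~\cite{cl0,cl} carried this method over to random
switching. When switches occur at Poisson rate $\nu$, condition (G3)
of~\cite[Theorem~5]{cl} reads
\begin{equation}\label{e:cl}
  \mu<1+\lambda/\nu .
\end{equation}
Later criteria for almost sure stability have $\ln\mu$ in place of $\mu-1$; see,
e.g.,~\cite{lhj} and the references therein. All of these conditions charge the
full factor $\mu$ to every switch, so the rates they allow are of order
$\lambda/(\mu-1)$ as $\mu\downarrow1$. For a single, fully specified Markov
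jump linear system there is an exact spectral test of mean-square
stability~\cite{fljc,cft}. That test does not say what the numbers
$\lambda,\mu,\nu$ guarantee by themselves.

In this article we answer this question for linear subsystems, quadratic
Lyapunov functions and reversible Markov switching. There are two thresholds.
ISS in mean square is guaranteed exactly when
\begin{equation}\label{e:new}
  \frac{\mu+\mu^{-1}}2\le 1+\frac{\lambda}{\nu},
  \qquad\text{that is,}\qquad
  \nu\le\frac{2\mu\lambda}{(\mu-1)^2}.
\end{equation}
For $\mu=1.1$ this allows $\nu\le220\lambda$, whereas \eqref{e:cl} allows
$\nu<10\lambda$. Condition \eqref{e:cl} is nevertheless sharp for a different
property: it holds exactly when the worst-case gain is bounded independently of
the dimension. Between the thresholds the worst-case gain grows like a power of
the dimension, up to a logarithm, and we find the exponent. We are not aware of
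earlier versions of these results.

The upper bounds use Schatten norms of the second moments of the state as
Lyapunov functions. The sharp constants come from Lieb's concavity
theorem~\cite{lieb} and an averaging argument that is standard in matrix
analysis~\cite{carlen}. Schatten norms have been applied to random matrix
products, in a different way, in~\cite{hntw}. Growth rates that are quadratic in
the size of a random perturbation are classical for the random
oscillator~\cite{bfp,apw}. Our planar example is a variant of that oscillator,
treated with a perturbed Lyapunov function as in~\cite{bp}. What we add is that
its limiting growth rate is the worst possible in every dimension and for every
$\mu$. The lower bounds on the gain need a different, high-dimensional
construction.

Notation is fixed in \S\ref{s:prelim}. The results are stated in
\S\ref{s:results} and proved in \S\ref{s:proofs}. We close in
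\S\ref{s:remarks} with nonreversible chains.

\section{Preliminaries}\label{s:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
$\norm{\cdot}_F$ for the Frobenius norm, and $\norm{d}_\infty$ for the essential
supremum of $\norm{d(t)}$ over $t\ge0$. The semidefinite order is $\preceq$.

\subsection{Randomly switched linear systems with disturbance inputs}

Let $\sigma$ be a c\`adl\`ag process with values in a finite set $\mathcal P$,
and consider
\begin{equation}\label{e:sys}
  \dot x=A_\sigma x+B_\sigma d,\qquad x(0)=x_0\in\R^n,\quad t\ge0 .
\end{equation}
The input $d$ is deterministic, measurable and essentially bounded. We let
$\Phi(t,s)$ be the transition matrix of $\dot x=A_\sigma x$. The following is
the quadratic case of~\cite[Assumption~4]{cl}, with the input scaled so that the
supply is $\norm d^2$.

\begin{assumption}\label{a:V}
There are functions $V_i$ and numbers $\mu>1$, $\lambda_i\in\R$, such that for
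all $i,j\in\mathcal P$ and all $x,d$:
\begin{itemize}
\item[(V1)] $V_i(x)=x^\T P_ix$ with $P_i$ symmetric and positive definite;
\item[(V2)] $2x^\T P_i(A_ix+B_id)\le-\lambda_iV_i(x)+\norm d^2$;
\item[(V3)] $V_i(x)\le\mu V_j(x)$.
\end{itemize}
We say that the assumption holds \emph{with rate $\lambda$} if
$\lambda_i=\lambda$ for every $i$.
\end{assumption}

Throughout we put
\[
  c:=\frac{\mu+\mu^{-1}}2,\qquad
  \hat A_i:=P_i^{1/2}A_iP_i^{-1/2},\qquad
  \hat B_i:=P_i^{1/2}B_i,\qquad
  M_{ij}:=P_i^{1/2}P_j^{-1/2}.
\]
Maximizing over $d$ shows that (V2) is equivalent to
\begin{equation}\label{e:lmi}
  \hat A_i+\hat A_i^\T+\lambda_iI+\hat B_i\hat B_i^\T\preceq0 .
\end{equation}
Condition (V3) says that the singular values of $M_{ij}=M_{ji}^{-1}$ lie in
$[\mu^{-1/2},\mu^{1/2}]$.

\subsection{Input-to-state stability}

\begin{defn}
The system \eqref{e:sys} is \emph{ISS in mean square} if there are
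$C,\varepsilon>0$ such that
\begin{equation}\label{e:iss}
  \E\norm{x(t)}^2\le Ce^{-\varepsilon t}\norm{x_0}^2+C\norm d_\infty^2
\end{equation}
for all $x_0$, $d$ and $t\ge0$. It is \emph{ISS in mean square at the switching
instants} $0=\tau_0<\tau_1<\cdots$ if
$\E\norm{x(\tau_k)}^2\le Ce^{-\varepsilon k}\norm{x_0}^2+C\norm d_\infty^2$ for
all $x_0$, $d$ and $k$.
\end{defn}

By variation of constants and Minkowski's inequality, a sufficient condition
for ISS in mean square is that, for some $C,\varepsilon>0$,
\begin{equation}\label{e:phi}
  \E\norm{\Phi(t,s)}^2\le Ce^{-\varepsilon(t-s)}\qquad\text{for all }t\ge s\ge0 .
\end{equation}

\section{Analysis Results}\label{s:results}

\subsection{Reversible Markov switching}

\begin{defn}
The signal $\sigma$ belongs to \emph{class R$(\nu)$} if it is an irreducible
Markov chain whose generator $[q_{ij}]$ and stationary law $\pi$ satisfy
$\pi_iq_{ij}=\pi_jq_{ji}$ and $\nu_i:=-q_{ii}\le\nu$ for all $i,j$. The
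\emph{telegraph signal} of rate $\nu$ is the member with two modes and both jump
rates equal to $\nu$.
\end{defn}

In this subsection $\lambda,\nu>0$ and $\mu>1$ are fixed, and
\[
  h:=1+\lambda/\nu .
\]
Thus \eqref{e:cl} is $h>\mu$, and \eqref{e:new} is $h\ge c$.

\begin{theorem}\label{t:threshold}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $h\ge c$, that $\sigma$ belongs to class R$(\nu)$, and
that Assumption~\ref{a:V} holds with rate $\lambda$. Then \eqref{e:sys} is ISS
in mean square.
\item[(ii)] Suppose that $h<c$. Then there is a planar system, driven by the
telegraph signal of rate $\nu$ and satisfying Assumption~\ref{a:V} with rate
$\lambda$, for which $\E\norm{x(t)}^2$ grows exponentially whenever $x_0\ne0$
and $d=0$.
\end{itemize}
\end{theorem}

The size of the gain is governed by a family of constants that interpolates
between $\mu$ and $c$:
\begin{equation}\label{e:ctheta}
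  c_\theta:=\sup_{b\ge1}\frac{\mu b^{1-\theta}+\mu^{-1}b^{\theta}}{1+b},
  \qquad 0\le\theta\le\tfrac12 .
\end{equation}

\begin{lemma}\label{l:c}
The map $\theta\mapsto c_\theta$ is continuous, convex and strictly decreasing,
with $c_0=\mu$ and $c_{1/2}=c$. For $0<\theta<\frac12$ the supremum is attained
at some $b>1$.
\end{lemma}

\begin{theorem}\label{t:estimate}
Suppose that $\sigma$ belongs to class R$(\nu)$ and that Assumption~\ref{a:V}
holds with rate $\lambda$. Let $\kappa:=\max_i\Prob(\sigma(0)=i)/\pi_i$ and
$\delta_\theta:=\nu(h-c_\theta)$. Then for every $\theta\in[0,\frac12]$ and
$t\ge0$,
\begin{equation}\label{e:estimate}
  \E\,V_{\sigma(t)}(x(t))\le(\kappa n)^\theta
  \Bigl(e^{-\delta_\theta t}\max_iV_i(x_0)
  +\int_0^te^{-\delta_\theta(t-s)}\norm{d(s)}^2\,ds\Bigr).
\end{equation}
\end{theorem}

The case $\theta=0$ is the usual multiple Lyapunov function estimate. A larger
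$\theta$ gives a better rate at the price of a factor $n^\theta$. The next
theorem shows that the exponent in this trade cannot be lowered.

Define the \emph{gain} of \eqref{e:sys} as the supremum of
$\E\,V_{\sigma(t)}(x(t))$ over $t\ge0$ and $\norm d_\infty\le1$, when $x_0=0$
and $\sigma(0)$ has law $\pi$. Let $\Gamma_n$ be the supremum of the gain over
all systems of dimension at most $n$ that satisfy Assumption~\ref{a:V} with rate
$\lambda$ and have $\sigma$ in class R$(\nu)$. The numbers of modes and of inputs
are unrestricted.

\begin{theorem}\label{t:gain}
There is $C=C(\lambda,\mu,\nu)$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] If $h>\mu$, then $\Gamma_n\le1/(\nu(h-\mu))$.
\item[(ii)] If $h=\mu$, then
\[
  C^{-1}\frac{\ln n}{\ln\ln n}\le\Gamma_n\le C\,\frac{\ln n}{\ln\ln n}.
\]
\item[(iii)] If $c<h<\mu$, and $\theta\in\,]0,\frac12[$ is the solution of
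$c_\theta=h$, then
\[
  C^{-1}n^\theta\le\Gamma_n\le Cn^\theta\ln n .
\]
\end{itemize}
The lower bounds already hold for the telegraph signal and a constant scalar
input. Moreover, $\sup_n\Gamma_n<\infty$ if and only if \eqref{e:cl} holds.
\end{theorem}

\subsection{Statistically slow switching}

Let $N_\sigma(t+s,t)$ count the jumps of $\sigma$ in $]t,t+s]$, and let
$(\mathfrak F_t)$ be the filtration of $\sigma$. A signal of \emph{class G} in
the sense of~\cite{cl} satisfies, for some $\overline\lambda,\widetilde\lambda>0$,
\begin{equation}\label{e:G}
  \Prob\bigl(N_\sigma(t+s,t)=k\mid\mathfrak F_t\bigr)
  \le e^{-\widetilde\lambda s}\frac{(\overline\lambda s)^k}{k!},
  \qquad s,t\ge0,\quad k=0,1,\dots
\end{equation}
It need not be Markovian. Condition (G3) of~\cite{cl} is
$\mu<(\widetilde\lambda+\lambda)/\overline\lambda$.

\begin{proposition}\label{p:G}
Suppose that there are two modes, that \eqref{e:G} holds, that
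Assumption~\ref{a:V} holds with rate $\lambda>0$, and that
$c<(\widetilde\lambda+\lambda)/\overline\lambda$. Then \eqref{e:sys} is ISS in
mean square.
\end{proposition}

The telegraph signal is of class G with $\widetilde\lambda=\overline\lambda=\nu$.
By Theorem~\ref{t:threshold}(ii), the constant $c$ in Proposition~\ref{p:G}
cannot be replaced by a smaller function of $\mu$.

\subsection{A class of semi-Markov switching signals}

\begin{defn}
The signal $\sigma$ belongs to \emph{class IH} if its holding times
$S_k:=\tau_k-\tau_{k-1}$ are i.i.d.\ with values in some bounded interval
$]0,T]$, its values $\sigma(\tau_k)$, $k\ge0$, are i.i.d.\ with probabilities
$q_j>0$, and the two sequences are independent. Consecutive values may coincide.
\end{defn}

Put $a_j:=\E\,e^{-\lambda_jS_1}$ and $a:=\sum_jq_ja_j$. Class UH of~\cite{cl} is
the case of uniformly distributed holding times, and condition (U3)
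of~\cite[Theorem~8]{cl} is $\mu a<1$.

\begin{theorem}\label{t:IH}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\sigma$ belongs to class IH, that Assumption~\ref{a:V}
holds, and that $(\mu-1+\mu^{-1})\,a<1$. Then \eqref{e:sys} is ISS in mean square
at the switching instants.
\item[(ii)] Fix $\lambda,T>0$ and $\mu>1$, and let $a=\E\,e^{-\lambda S_1}$.
Suppose either that $S_1\equiv T$ and $(\mu-1+\mu^{-1})\,a>1$, or that $S_1$ is
uniform on $]0,T]$ and $ca>1$. Then there is a system satisfying
Assumption~\ref{a:V} with rate $\lambda$, driven by a class IH signal with these
holding times, for which $\E\norm{x(\tau_k)}^2\to\infty$ whenever $x_0\ne0$ and
$d=0$.
\end{itemize}
\end{theorem}

\subsection{Discussion}

The examples behind Theorem~\ref{t:gain} suggest why there are two thresholds.
To gain the factor $\mu$ at every switch, the flow must carry the state into the
directions that the next Lyapunov function weights most heavily. A fast rotation
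stopped at a random time only spreads the state over the old and the new
directions. To move a fraction $b/(1+b)$ of the energy, the new directions must
outnumber the old ones by a factor $b$. In $\R^n$ this can be repeated about
$\ln n/\ln b$ times, which produces a large gain but no instability.

Mean-square stability of a Markov jump linear system implies almost sure
convergence~\cite{fljc}. Since $c-1<\ln\mu$ for $1<\mu\le5$, in that range
Theorem~\ref{t:threshold} also goes beyond the almost sure condition
$\nu\ln\mu<\lambda$, for the systems considered here.

The results use both linearity and the quadratic form of the $V_i$.
Assumption~\ref{a:V} puts no bound on $\norm{A_i}$, and the examples exploit
this. We have not removed the logarithm in Theorem~\ref{t:gain}(iii), nor found
the order of $\Gamma_n$ at $h=c$. The constant $\mu-1+\mu^{-1}=2c-1$ is optimal
for class IH as a whole. For class UH alone we only locate the optimal constant
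in $[c,2c-1]$; both endpoints exceed $1$ by an amount of order $(\mu-1)^2$ as
$\mu\downarrow1$.

\section{Proofs}\label{s:proofs}

We use the following two published results.
\begin{itemize}
\item[(L)] For a fixed matrix $M$ and $0<\theta<1$, the map
$(X,Y)\mapsto\tr(X^\theta MY^{1-\theta}M^\T)$ is jointly concave on pairs of
positive semidefinite matrices~\cite{lieb}.
\item[(PF)] Let $\mathcal L$ be a linear map on a finite-dimensional real space.
If $e^{t\mathcal L}$, $t\ge0$, preserves a closed pointed convex cone with
nonempty interior, then the largest real part of an eigenvalue of $\mathcal L$
is itself an eigenvalue, with an eigenvector in the cone~\cite{sv}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:c}]
With $b=e^{2s}$, the ratio in \eqref{e:ctheta} equals
\[
  \frac{\cosh(\ln\mu+(1-2\theta)s)}{\cosh s},\qquad s\ge0 .
\]
This gives $c_0=\mu$ and $c_{1/2}=c$. The ratio is continuous and convex in
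$\theta$. Hence $c_\theta$ is finite, convex and lower semicontinuous on a
compact interval, and therefore continuous. For $0<\theta<\frac12$ the ratio has
positive derivative at $s=0$ and tends to $0$ as $s\to\infty$. Its maximum thus
exceeds $c$ and is attained at some $s>0$. For such an $s$ the ratio strictly
increases when $\theta$ decreases, which gives strict monotonicity.
\end{proof}

The key inequality treats a transition together with its reverse.

\begin{lemma}\label{l:trace}
Let $M$ be a square matrix with singular values in $[\mu^{-1/2},\mu^{1/2}]$. Let
$0<\theta\le\frac12$ and $p:=1/(1-\theta)$. For all $X,Y\succeq0$,
\begin{equation}\label{e:trace}
  \tr(X^{p-1}MYM^\T)+\tr(Y^{p-1}M^{-1}XM^{-\T})\le c_\theta(\tr X^p+\tr Y^p).
\end{equation}
For $\theta=\frac12$ the inequality holds for all symmetric $X,Y$, and equality
implies that $X$ commutes with $MYM^\T$.
\end{lemma}

\begin{proof}
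Take a singular value decomposition $M=U_1DU_2^\T$, and replace $X$ and $Y$ by
$U_1^\T XU_1$ and $U_2^\T YU_2$. This reduces the lemma to
$M=D=\diag(\xi_1,\dots,\xi_n)$ with $\xi_k\in[\mu^{-1/2},\mu^{1/2}]$.

Since $X^{p-1}=(X^p)^\theta$ and $X=(X^p)^{1-\theta}$, (L) shows that the left
side of \eqref{e:trace} is a concave function of the pair $(X^p,Y^p)$. It is
unchanged when both matrices are conjugated by the same diagonal matrix of
signs. Averaging over all $2^n$ such conjugations replaces $X^p$ and $Y^p$ by
their diagonals. This does not decrease the left side and does not change the
right side. It therefore suffices to prove
\[
  m\,u^\theta v^{1-\theta}+m^{-1}v^\theta u^{1-\theta}\le c_\theta(u+v)
  \qquad\text{for }u,v>0,\quad m\in[\mu^{-1},\mu].
\]
By the symmetry $(u,v,m)\mapsto(v,u,1/m)$ we may assume $b:=v/u\ge1$. The left
side equals $u(mb^{1-\theta}+m^{-1}b^\theta)$. It is convex in $m$, and
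$b^{1-\theta}\ge b^\theta$, so it is largest at $m=\mu$. Now apply
\eqref{e:ctheta}.

For $\theta=\frac12$ and symmetric $X,Y$, the left side of \eqref{e:trace} is
\[
  \sum_{k,l}\Bigl(\xi_k\xi_l+\frac1{\xi_k\xi_l}\Bigr)X_{kl}Y_{kl}.
\]
Each coefficient lies in $[2,2c]$, so each term is at most
$c(X_{kl}^2+Y_{kl}^2)$. Equality forces $X=Y$, and $X_{kl}=0$ unless
$\xi_k\xi_l=\mu^{\pm1}$. The last relation implies $\xi_k=\xi_l$. Hence $X=Y$
commutes with $D$, and so with $DYD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:estimate}]
By continuity of $c_\theta$ we may assume $\theta>0$. Let $p:=1/(1-\theta)$, so
that $p\theta=p-1$.

\emph{Step 1: moment equations.} Put $z:=P_{\sigma}^{1/2}x$ and
\[
  r_i:=\frac{\Prob(\sigma(t)=i)}{\pi_i},\qquad
  m_i:=\frac{\E[z\,\mathbf 1_{\{\sigma(t)=i\}}]}{\pi_i},\qquad
  Z_i:=\frac{\E[zz^\T\mathbf 1_{\{\sigma(t)=i\}}]}{\pi_i}.
\]
Dynkin's formula gives the usual moment equations (see, e.g.,~\cite{cft}). Since
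$\pi_jq_{ji}/\pi_i=q_{ij}$, they take the form
\begin{align}
  \dot m_i&=\hat A_im_i+r_i\hat B_id+\sum_jq_{ij}M_{ij}m_j,\label{e:m}\\
  \dot Z_i&=\hat A_iZ_i+Z_i\hat A_i^\T+\hat B_id\,m_i^\T+m_id^\T\hat B_i^\T
            +\sum_jq_{ij}M_{ij}Z_jM_{ij}^\T .\label{e:Z}
\end{align}
Invariance of $\pi$ gives $r_i\le\kappa$ at all times. As $\sum_i\pi_ir_i=1$,
\begin{equation}\label{e:r}
  \Bigl(\sum_i\pi_ir_i^p\Bigr)^{1/p}\le\kappa^\theta .
\end{equation}
Define $W:=(\sum_i\pi_i\tr Z_i^p)^{1/p}$. This is a norm of the tuple $(Z_i)$, so
it is locally absolutely continuous in $t$. The function $Z\mapsto\tr|Z|^p$ is
continuously differentiable on symmetric matrices, with gradient $pZ^{p-1}$ at
$Z\succeq0$. Hence, almost everywhere,
\begin{equation}\label{e:dW}
  W^{p-1}\dot W=\sum_i\pi_i\tr(Z_i^{p-1}\dot Z_i).
\end{equation}

\emph{Step 2: the flow and the input.} By \eqref{e:lmi},
\begin{equation}\label{e:flow}
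  \tr\bigl(Z_i^{p-1}(\hat A_iZ_i+Z_i\hat A_i^\T)\bigr)
  =\tr\bigl(Z_i^p(\hat A_i+\hat A_i^\T)\bigr)
  \le-\lambda\tr Z_i^p-\norm{Z_i^{p/2}\hat B_i}_F^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $m_im_i^\T\preceq r_iZ_i$. Thus
$m_i=r_i^{1/2}Z_i^{1/2}v_i$ for some $v_i$ with $\norm{v_i}\le1$. The input terms
contribute
\[
  2m_i^\T Z_i^{p-1}\hat B_id
  =2r_i^{1/2}\bigl(Z_i^{(p-1)/2}v_i\bigr)^\T Z_i^{p/2}\hat B_id
  \le\norm{Z_i^{p/2}\hat B_i}_F^2+r_i\norm{Z_i}^{p-1}\norm d^2 .
\]
We have $\norm{Z_i}^{p-1}\le(\tr Z_i^p)^\theta$. By H\"older's inequality and
\eqref{e:r}, the flow and input terms together contribute at most
$-\lambda W^p+\kappa^\theta\norm d^2W^{p-1}$ to \eqref{e:dW}.

\emph{Step 3: the jumps.} Pair the terms $(i,j)$ and $(j,i)$, which have the same
weight $\pi_iq_{ij}$, and apply Lemma~\ref{l:trace}:
\begin{align}
  \sum_{i,j}\pi_iq_{ij}\tr(Z_i^{p-1}M_{ij}Z_jM_{ij}^\T)
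  &\le c_\theta\sum_{i<j}\pi_iq_{ij}(\tr Z_i^p+\tr Z_j^p)
      -\sum_i\pi_i\nu_i\tr Z_i^p\notag\\
  &=(c_\theta-1)\sum_i\pi_i\nu_i\tr Z_i^p\le\nu(c_\theta-1)W^p .\label{e:jumps}
\end{align}

\emph{Step 4: conclusion.} We have shown that
$\dot W\le-\delta_\theta W+\kappa^\theta\norm d^2$ almost everywhere on
$\{W>0\}$. The same holds on $\{W=0\}$, where $\dot W=0$ almost everywhere. Each
$Z_i(0)$ has rank at most one and trace $r_i(0)V_i(x_0)$, so \eqref{e:r} gives
$W(0)\le\kappa^\theta\max_iV_i(x_0)$. Finally, H\"older's inequality gives
\[
  \E\,V_{\sigma(t)}(x(t))=\sum_i\pi_i\tr Z_i\le n^\theta W .
\]
Integrating the differential inequality proves \eqref{e:estimate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}]
(i) For $h>c$, use Theorem~\ref{t:estimate} with $\theta=\frac12$.

Let $h=c$. For $d=0$, write \eqref{e:Z} as $\dot Z=\mathcal LZ$. Every tuple of
positive semidefinite matrices is the tuple of second moments of some random
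initial condition, so $e^{t\mathcal L}$ preserves the cone of such tuples. Let
$\zeta$ and $Z\ne0$ be the eigenvalue and eigenvector given by (PF). It suffices
to show that $\zeta<0$, because \eqref{e:phi} then follows from the Markov
property.

Inequalities \eqref{e:flow} and \eqref{e:jumps} with $p=2$ give $\zeta\le0$.
Suppose that $\zeta=0$. Write $\hat A_i=-\frac\lambda2I+J_i-R_i$ with $J_i$
skew-symmetric and $R_i\succeq0$. Then $\tr(Z_iR_iZ_i)=0$, so $R_iZ_i=0$. Also,
equality holds in Lemma~\ref{l:trace} for every pair with $q_{ij}>0$. The
equation $\mathcal LZ=0$ becomes
\[
  F_i:=J_iZ_i-Z_iJ_i=\lambda Z_i-\sum_jq_{ij}M_{ij}Z_jM_{ij}^\T .
\]
By the equality case of Lemma~\ref{l:trace}, the symmetric matrix $F_i$ commutes
with $Z_i$. Therefore $\tr F_i^2=\tr((Z_iF_i-F_iZ_i)J_i)=0$, and $F_i=0$.

The matrices $Y_i:=P_i^{-1/2}Z_iP_i^{-1/2}\succeq0$ thus satisfy
$\lambda Y_i=\sum_jq_{ij}Y_j$. Summing against $\pi$ gives $\sum_i\pi_iY_i=0$.
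Hence $Z=0$, a contradiction.

(ii) Let $V_1=x_1^2+\mu x_2^2$, $V_2=\mu x_1^2+x_2^2$, $B_1=B_2=0$, and
\[
  A_1=-\frac\lambda2I+\omega\begin{pmatrix}0&-\mu\\1&0\end{pmatrix},\qquad
  A_2=-\frac\lambda2I+\omega\begin{pmatrix}0&1\\-\mu&0\end{pmatrix}.
\]
Assumption~\ref{a:V} holds with rate $\lambda$ for every $\omega>0$. Let $j$ be
the mode other than $i$. Then $V_j-cV_i=(\mu-c)(x_i^2-\mu x_j^2)$, and in mode
$i$
\[
  \dot V_i=-\lambda V_i,\qquad
  \frac{d}{dt}(x_1x_2)=-\lambda x_1x_2+\omega(x_i^2-\mu x_j^2).
\]
Put $U_i:=V_i-\nu(\mu-c)\omega^{-1}x_1x_2$. The generator of $(\sigma,x)$ maps
$U_i$ to
\[
  -\lambda U_i-\nu(V_j-cV_i)+\nu(V_j-V_i)=-\lambda U_i+\nu(c-1)V_i .
\]
As $\omega\to\infty$, $U_i/V_i\to1$ uniformly in $x\ne0$. Since
$\nu(c-1)>\lambda$, for large $\omega$ the $U_i$ are positive definite and the
last expression is at least $\varepsilon U_i$ for some $\varepsilon>0$. Hence
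$\E\,U_{\sigma(t)}(x(t))\ge e^{\varepsilon t}\min_iU_i(x_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gain}]
\emph{Step 1: upper bounds.} Theorem~\ref{t:estimate} with $\kappa=1$ gives
\begin{equation}\label{e:upper}
  \Gamma_n\le n^{\vartheta}/\delta_\vartheta
  \qquad\text{whenever }\vartheta\in[0,\tfrac12]\text{ and }\delta_\vartheta>0 .
\end{equation}
In particular $\Gamma_n$ is finite when $h>c$. For (i) take $\vartheta=0$.

In case (iii), $\delta_\vartheta$ is concave in $\vartheta$, vanishes at $\theta$
and is positive at $\frac12$. Thus
$\delta_\vartheta\ge2(\vartheta-\theta)\delta_{1/2}$ on $[\theta,\frac12]$. Take
$\vartheta=\theta+1/\ln n$.

In case (ii), let $f(b)$ be the ratio in \eqref{e:ctheta} with parameter
$\vartheta>0$, and put $\eta:=(1-\mu^{-1})/2$. If $b^\vartheta\le\mu^{1/2}$, then
\[
  f(b)=\mu b^{-\vartheta}\,\frac{b+\mu^{-2}b^{2\vartheta}}{1+b}
  \le\mu b^{-\vartheta}\Bigl(1-\frac{2\eta}{1+b}\Bigr)
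  \le\mu e^{-\vartheta\ln b-\eta/b}\le\mu(\vartheta/\eta)^\vartheta .
\]
The last step uses that the exponent is largest at $b=\eta/\vartheta$. If
$b^\vartheta>\mu^{1/2}$, then
\[
  f(b)\le\mu b^{-\vartheta}+b^{-1/2}\le\mu^{1/2}+\mu^{-1/(4\vartheta)} .
\]
For small $\vartheta$ the first bound is the larger one. Consequently
$\delta_\vartheta=\nu(\mu-c_\vartheta)\ge\frac12\nu\mu\,\vartheta\ln(1/\vartheta)$
for small $\vartheta$. Take $\vartheta=1/\ln n$ in \eqref{e:upper}.

\emph{Step 2: the construction.} Let $n_0=1,n_1,\dots,n_L$ be positive integers
with $n_1$ odd and with sum at most $n$. Split the coordinates of
$\R^{n_0+\dots+n_L}$ into \emph{levels} $I_0=\{1\},I_1,\dots,I_L$ of these sizes.
Form the \emph{blocks}
\[
  K_0:=I_0,\qquad K_k:=I_{k-1}\cup I_k\quad(1\le k\le L),\qquad K_{L+1}:=I_L .
\]
Label the modes $0$ and $1$, and assign the block $K_k$ to mode $k\bmod2$. The
blocks of each mode partition the coordinates.

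Let $P_i$ be diagonal, equal to $1$ on the levels $I_k$ with $k\equiv i\pmod2$
and to $\mu$ on the other levels. Then (V1) and (V3) hold. If $K_k$ belongs to
mode $i$ and $j\ne i$, the diagonal matrix $M_{ij}^2$ equals $\mu$ on $I_{k-1}$
and $\mu^{-1}$ on $I_k$.

On each block take the matrix of a cyclic permutation of all its coordinates,
and change the sign of one nonzero entry if the block has even size. The result
is orthogonal with determinant one, so it is the exponential of a real
skew-symmetric matrix. Let $J_i$ be the direct sum of these skew-symmetric
matrices over the blocks of mode $i$. Define the system by
\[
  \hat B_0:=e_1,\qquad\hat B_1:=0,\qquad
  \hat A_i:=\omega J_i-\tfrac\lambda2I-\tfrac12\hat B_i\hat B_i^\T,
\]
where $e_1$ is the first coordinate vector. Then \eqref{e:lmi} holds for every
$\omega$. Let $\sigma$ be the stationary telegraph signal of rate $\nu$, and take
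$x_0=0$ and $d\equiv1$.

\emph{Step 3: fast rotation.} Here $r_i\equiv1$, so \eqref{e:m} and \eqref{e:Z}
are affine equations with constant coefficients. Their solution obeys
\[
  \tr Z_0+\tr Z_1\le2\Gamma_n,\qquad\norm{m_i}^2\le2\Gamma_n
\]
for all $t$ and $\omega$. Its averages over $[0,t]$ therefore have a limit point
as $t\to\infty$. This limit point is an equilibrium of
\eqref{e:m}--\eqref{e:Z}, has $Z_i\succeq0$, and obeys the same bounds. From now
on $(m_i,Z_i)$ denotes a limit point of these equilibria as $\omega\to\infty$.

Dividing the equilibrium equations by $\omega$ and passing to the limit gives
$J_im_i=0$ and $J_iZ_i=Z_iJ_i$. Thus $Z_i$ is invariant under conjugation by
$e^{J_i}$. Its diagonal entries consequently have a common value $y_k\ge0$ on
each block $K_k$ of mode $i$, and
\begin{equation}\label{e:sum}
  2\Gamma_n\ge\sum_{k=0}^Ln_ky_k .
\end{equation}

The block $K_1$ has even size, so a power of $e^{J_1}$ equals $-I$ on it. Since
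$e^{J_1}m_1=m_1$, the vector $m_1$ vanishes on $K_1$, and in particular in its
first coordinate. The first row and column of $J_0$ are zero. Hence for $i=0$
the first coordinate of \eqref{e:m} and the $(1,1)$ entry of \eqref{e:Z} do not
contain $\omega$. With $u:=e_1^\T m_0$, in the limit they read
\[
  \Bigl(\frac{1+\lambda}2+\nu\Bigr)u=1,\qquad
  (1+\lambda+\nu)y_0=2u+\nu\mu^{-1}y_1 .
\]
It follows that
\begin{equation}\label{e:y0}
  y_0\ge4/(1+\lambda+2\nu)^2 .
\end{equation}

Next sum the diagonal entries of \eqref{e:Z} over a block $K_k$ of mode $i$, with
$k\ge1$. The terms containing $\omega$ cancel, because $J_i$ is block diagonal.
The terms containing $\hat B_i$ do not contribute. Passing to the limit and
dividing by $\nu$ gives
\begin{equation}\label{e:rec}
  h(n_{k-1}+n_k)\,y_k=\mu\,n_{k-1}y_{k-1}+\mu^{-1}n_ky_{k+1},
  \qquad1\le k\le L+1 .
\end{equation}
Here $n_{L+1}:=0$, and the last term is absent for $k=L+1$.

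\emph{Step 4: the lower bound in (ii).} Let $L\ge3$ be odd and $n_k:=L^k$. The
dimension is at most $2L^L$. Since $h=\mu$, dropping the last term of
\eqref{e:rec} gives
\[
  n_ky_k\ge\frac L{L+1}\,n_{k-1}y_{k-1},\qquad1\le k\le L .
\]
Every term in \eqref{e:sum} is therefore at least $y_0/e$, and
$2\Gamma_n\ge Ly_0/e$. The largest odd $L$ with $2L^L\le n$ is asymptotic to
$\ln n/\ln\ln n$. Together with \eqref{e:y0} this proves (ii).

\emph{Step 5: the lower bound in (iii).} By Lemma~\ref{l:c} there is $b>1$ with
\begin{equation}\label{e:b}
  h(1+b)=\mu b^{1-\theta}+\mu^{-1}b^\theta .
\end{equation}
Fix an odd $n_1\ge b/(b-1)$ and let $n_k:=\lfloor bn_{k-1}\rfloor$ for
$2\le k\le L$. Since $n_k-\frac1{b-1}\ge b\,(n_{k-1}-\frac1{b-1})$, we have
\[
  b^{k-1}\le n_k\le n_1b^{k-1},\qquad 1\le k\le L .
\]
The dimension is thus at most $C_1b^L$, with $C_1$ independent of $L$.

We claim that $y_k\ge b^{\theta-1}y_{k-1}$ for $2\le k\le L+1$, and argue by
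downward induction. For $k=L+1$, \eqref{e:rec} gives $y_{L+1}=\mu y_L/h\ge y_L$.
Let $2\le k\le L$ and assume the claim for $k+1$. Using \eqref{e:rec}, then
$n_k/n_{k-1}\le b$ and $h>1>\mu^{-1}b^{\theta-1}$, and finally \eqref{e:b}, we get
\[
  \mu y_{k-1}
  \le\Bigl(h+\frac{n_k}{n_{k-1}}\bigl(h-\mu^{-1}b^{\theta-1}\bigr)\Bigr)y_k
  \le\bigl(h(1+b)-\mu^{-1}b^\theta\bigr)y_k=\mu b^{1-\theta}y_k .
\]
This proves the claim. Equation \eqref{e:rec} for $k=1$ gives
$y_1\ge y_0/(1+n_1)$. Hence
\[
  2\Gamma_n\ge n_Ly_L\ge b^{\theta(L-1)}\,\frac{y_0}{1+n_1}.
\]
Taking the largest $L$ with $C_1b^L\le n$ and using \eqref{e:y0} proves (iii).

Finally, decreasing $\lambda$ only weakens (V2). Thus (ii) shows that $\Gamma_n$
is unbounded for every $h\le\mu$, which with (i) proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:G}]
Divide $[s,t]$ into $l$ equal intervals. With two modes, the values of $\sigma$ on
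the grid are determined by $\sigma(s)$ and the numbers of jumps in the intervals.
Iterating \eqref{e:G}, we see that the joint law of these values is at most
$e^{(\overline\lambda-\widetilde\lambda)(t-s)}$ times the corresponding law for a
telegraph signal of rate $\overline\lambda$ with the same distribution at time
$s$.

Freeze $\sigma$ at the left end of each interval. The resulting transition
matrices are uniformly bounded and converge to $\Phi(t,s)$ as $l\to\infty$. So
$\E\norm{\Phi(t,s)}^2$ is at most $e^{(\overline\lambda-\widetilde\lambda)(t-s)}$
times its value for the telegraph signal. Theorem~\ref{t:estimate} with
$\theta=\frac12$, $\nu=\overline\lambda$ and $\kappa\le2$ now gives
\[
  \E\norm{\Phi(t,s)}^2\le Ce^{-(\lambda+\widetilde\lambda-c\overline\lambda)(t-s)},
\]
which is \eqref{e:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:IH}]
(i) On symmetric matrices let $\langle X,Y\rangle_j:=\tr(P_jXP_jY)$, with norm
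$\norm\cdot_j$. Apply Lemma~\ref{l:trace} with $\theta=\frac12$ and $M=M_{jk}$ to
$P_j^{1/2}XP_j^{1/2}$ and $P_k^{1/2}YP_k^{1/2}$. This yields
\begin{equation}\label{e:pair}
  \langle X,Y\rangle_j+\langle X,Y\rangle_k\le c\,(\norm X_j^2+\norm Y_k^2).
\end{equation}
Let $w_j:=q_ja_j/a$. Give tuples $Y=(Y_j)$ the inner product
$\langle Y,Y'\rangle_w:=\sum_jw_j\langle Y_j,Y_j'\rangle_j$. Let $\Pi$ replace
every entry of a tuple by $\sum_jw_jY_j$. Then $\Pi^2=\Pi$, and by \eqref{e:pair}
\[
  \langle\Pi Y,Y\rangle_w=\tfrac12\sum_{j,k}w_jw_k
  \bigl(\langle Y_j,Y_k\rangle_j+\langle Y_j,Y_k\rangle_k\bigr)\le c\norm Y_w^2 .
\]

A known property of projections (cf.~\cite{ss}) now bounds the norm of $\Pi$ by
$2c-1$. Indeed, let $\Pi Y=\rho Y'$ with $Y,Y'$ of unit norm and $\rho>0$. Then
$\Pi Y'=Y'$, so $Y\ne-Y'$. The last inequality applied to $Y+Y'$ reads
\[
  (\rho+1)(1+\langle Y,Y'\rangle_w)\le2c\,(1+\langle Y,Y'\rangle_w),
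\]
and so $\rho\le2c-1$.

Put $\Psi_jX:=\E[e^{A_jS_1}Xe^{A_j^\T S_1}]$ and $\Psi:=\sum_jq_j\Psi_j$. By
\eqref{e:lmi}, $\norm{e^{\hat A_js}}^2\le e^{-\lambda_js}$, so
$\norm{\Psi_jX}_j\le a_j\norm X_j$. The map $\Pi$ sends the tuple
$(\Psi_jX/a_j)$ to the constant tuple with entries $\Psi X/a$. With
$\norm X_*^2:=\sum_jw_j\norm X_j^2$ we obtain
\[
  \norm{\Psi X}_*\le(2c-1)\,a\,\norm X_* .
\]
Hence $\E\norm{\Phi(\tau_k,\tau_l)}_F^2=\tr\Psi^{k-l}(I)$ decays geometrically in
$k-l$. Since the holding times are bounded, there is a constant $C$ with
\[
  \norm{x(\tau_k)}\le\norm{\Phi(\tau_k,0)}\,\norm{x_0}
  +C\norm d_\infty\sum_{l=1}^k\norm{\Phi(\tau_k,\tau_l)} .
\]
Minkowski's inequality completes the proof of (i).

(ii) Let $N$ be even. Take real symmetric matrices $\gamma_0,\dots,\gamma_N$ that
anticommute pairwise and satisfy $\gamma_j^2=I$, for instance the
Jordan--Wigner matrices
\[
  \gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes j}\otimes
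  \begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(N-j)} .
\]
For $1\le j\le N$ set $q_j:=1/N$, $B_j:=0$, and
\[
  P_j:=\sqrt c\,I+\sqrt{c-1}\,\gamma_j,\qquad
  H_j:=(-1)^j\gamma_0\gamma_jP_j,\qquad
  A_j:=-\tfrac\lambda2I+\omega H_j .
\]
We have $P_j^{-1}=\sqrt c\,I-\sqrt{c-1}\,\gamma_j$, and therefore
$P_j^{-1}P_k+P_k^{-1}P_j=2cI$ for $j\ne k$. So $P_j^{-1}P_k$ has its eigenvalues
in $\{\mu,\mu^{-1}\}$, which gives (V3). The matrix $P_jH_j$ is skew-symmetric,
which gives (V2). Direct multiplication gives
\[
  H_j^2=-I,\qquad H_j+H_j^\T=2(-1)^j\sqrt{c-1}\,\gamma_0,\qquad
  H_j^\T H_j=(2c-1)I+2\sqrt{c(c-1)}\,\gamma_j .
\]
In particular $e^{A_js}=e^{-\lambda s/2}(I\cos\omega s+H_j\sin\omega s)$. Since
$\sum_j(H_j+H_j^\T)=0$ and $(\sum_{j=1}^N\gamma_j)^2=NI$,
\[
  \frac1N\sum_{j=1}^N\E\bigl[e^{A_j^\T S_1}e^{A_jS_1}\bigr]\succeq
  \Bigl(\E\bigl[e^{-\lambda S_1}\bigl(1+2(c-1)\sin^2\omega S_1\bigr)\bigr]
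  -\frac{2c}{\sqrt N}\Bigr)I .
\]
If $S_1\equiv T$ and $\omega=\pi/(2T)$, the expectation on the right equals
$(2c-1)a$. If $S_1$ is uniform, it tends to $ca$ as $\omega\to\infty$, by the
Riemann--Lebesgue lemma. In either case we can choose $\omega$ and $N$ so that the
right side is $\rho I$ with $\rho>1$. By independence,
$\E\norm{x(\tau_k)}^2\ge\rho^k\norm{x_0}^2$.
\end{proof}

\section{Remarks on Nonreversible Markovian Switching Signals}\label{s:remarks}

Reversibility was used to pair each transition with its reverse. Without it, a
switching rate of order $\lambda/(\mu-1)^2$ as $\mu\downarrow1$ is still
admissible, with a smaller constant.

\begin{proposition}\label{p:nonrev}
Suppose that $\sigma$ is any Markov chain on $\mathcal P$ with exit rates
$\nu_i\le\nu$, that Assumption~\ref{a:V} holds with rate $\lambda$, and that
$\lambda>\nu(\mu-\mu^{-1})^2/2$. Then \eqref{e:sys} is ISS in mean square.
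\end{proposition}

\begin{proof}
Choose coordinates in which one of the $P_i$ is the identity. Then
$\mu^{-1}I\preceq P_i\preceq\mu I$ for all $i$. For $d=0$, the generator of
$(\sigma,x)$ acts on the quadratic functions $x^\T Y_ix$ by
\[
  (Y_i)\mapsto\Bigl(A_i^\T Y_i+Y_iA_i+\sum_jq_{ij}Y_j\Bigr).
\]
Its semigroup preserves positive semidefinite tuples. Let $\zeta$ and $Y$ be given
by (PF). Choose $i$ maximizing $\norm{Y_i}_F$, and put $G:=P_i^{-1}Y_iP_i^{-1}$
and $\hat Y:=P_i^{-1/2}Y_iP_i^{-1/2}$. By \eqref{e:lmi},
\[
  \tr\bigl(G(A_i^\T Y_i+Y_iA_i)\bigr)=\tr\bigl(\hat Y^2(\hat A_i+\hat A_i^\T)\bigr)
  \le-\lambda\tr(GY_i).
\]
Pairing the $i$th eigenvalue equation with $G$ therefore gives
\[
  (\zeta+\lambda+\nu_i)\tr(GY_i)\le\nu_i\norm G_F\norm{Y_i}_F .
\]
We finish with the argument of Kantorovich's inequality. The map
$\mathcal G:X\mapsto P_i^{-1}XP_i^{-1}$ is self-adjoint with spectrum in
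$[\mu^{-2},\mu^2]$, so $(\mu^2-\mathcal G)(\mathcal G-\mu^{-2})\succeq0$. Hence
\[
  2\norm G_F\norm{Y_i}_F\le\norm G_F^2+\norm{Y_i}_F^2\le(\mu^2+\mu^{-2})\tr(GY_i).
\]
Since $\tr(GY_i)>0$, we get $\zeta\le-\lambda+\nu(\mu-\mu^{-1})^2/2<0$, and
\eqref{e:phi} follows.
\end{proof}

By Proposition~\ref{p:nonrev} and Theorem~\ref{t:threshold}(ii), the critical
value of $\lambda/\nu$ over all Markov chains lies between $(\mu-1)^2/(2\mu)$ and
$(\mu-\mu^{-1})^2/2$. The ratio of these bounds tends to $4$ as $\mu\downarrow1$.
We have not determined the exact value, nor the growth exponent of the gain, for
nonreversible chains.

\end{document}
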